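\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}
\usepackage{amsmath,amssymb,amsfonts,booktabs}
\usepackage{algorithm,algorithmic}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\Rank}{rank}
\DeclareMathOperator{\Trace}{tr}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\Range}{\mathcal{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}

\headers{A MULTIPLEXED BLOCK SS--RR ALGORITHM}{}

\title{A multiplexed block SS--RR algorithm for diagonalizing sparse symmetric matrices of bounded spectral density in nearly quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing, from matrix-vector products, all the eigenpairs of a real symmetric matrix $A$ of order $n$ in a given interval. We replace the global moments of the Chebyshev--Jackson block SS--RR method by moments localized on slices of the spectrum, and show that all the slices can share the same products even when they filter different vectors. Suppose that $\norm{A}\le1$ and that no interval of length $\tau$ contains more than $m$ eigenvalues. The resulting randomized algorithm takes $\Ot(m/\tau)$ products, however many eigenpairs are wanted, and $\Ot(nm/\tau+nm^{\omega-1})$ other bit operations, where $\omega$ is an exponent for matrix multiplication. No gap is assumed, and the cost is polylogarithmic in the accuracy. In particular, if $A$ has $O(n)$ nonzero entries and $m=\Ot(n\tau)$ at the single scale $\tau=n^{-0.28}$, then all its eigenvalues and eigenvectors are computed in $\Ot(n^2)$ bit operations, which is nearly the size of the output. We prove this density condition for the five-point and seven-point discretizations of uniformly elliptic operators with piecewise Lipschitz coefficients on Lipschitz domains. If the condition holds at $\tau=n^{-1/2}$, as it does with high probability for random regular graphs of fixed degree at least three, then classical matrix multiplication suffices, and the eigenvector matrix has a factored form that is applied to a vector in $\Ot(n^{3/2})$ bit operations.
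\end{abstract}

\section{Introduction}

Electronic structure calculations, vibration analysis and signal processing on graphs often call for a large part of the eigendecomposition of a sparse matrix. We consider the following problem: given a symmetric $A\in\mathbb{R}^{n\times n}$ and an interval $[a,b]$, compute the $n_{ev}$ eigenvalues in $[a,b]$, with their multiplicities, together with orthonormal eigenvectors. The matrix is accessed only through matrix-vector products (MVs). Our interest is in the total cost when $n_{ev}$ is large, including the case $n_{ev}=n$.

The Sakurai--Sugiura (SS) method \cite{SS}, its block Rayleigh--Ritz variant SS--RR \cite{IS}, and FEAST \cite{Polizzi} obtain a search subspace from contour integrals, at the price of solving shifted linear systems. Jia and Zhang \cite{JZ} removed these systems from FEAST by a Chebyshev--Jackson (CJ) series, and Jia and Liu \cite{JL} did so for the higher moments of the block SS--RR method; see \cite{JL2,JL3} for their later work on spurious Ritz values and restarting. The attraction of moments is that one Chebyshev recurrence yields many basis vectors. However, the cost table in \cite{JL} shows that only MVs are saved. With a series of degree $d$, accumulating the moments takes on the order of $dnn_{ev}$ operations and the projection takes on the order of $nn_{ev}^2$, whatever the number of moments. Moreover, the degree prescribed there grows quadratically with that number, and four to eight moments are recommended. This leaves open how much moments can save in the total cost.

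The usual remedy for the term $nn_{ev}^2$ is spectrum slicing \cite{EVSL}. Suppose that $A$ has $O(n)$ nonzero entries and evenly spread eigenvalues, all of which are wanted. Slices of width $\tau$ need filters of degree about $1/\tau$. Treating them separately costs about $n^2/\tau$ operations for filtering and $n^3\tau$ for orthogonalization, hence $n^{5/2}$ at best. With matrix multiplication of exponent $\omega$, this count becomes $n^{2+(\omega-2)/(\omega-1)}$. For general matrices the best bounds known to us are of order $n^\omega$ \cite{DDH,BGKS,Shah}. Faster methods exploit special structure, such as tridiagonal form \cite{GE}, localized eigenvectors \cite{DwC}, or off-diagonal blocks of low rank $\varrho$ \cite{OX}. In the last case, a factored eigenvector matrix is found in about $\varrho^2n$ operations and applied in about $\varrho n$, so that writing it out costs $n^{5/2}$ on a two-dimensional grid and $n^{8/3}$ on a three-dimensional one. Lin's spectrum sweeping method \cite{Lin} has quadratic cost for evenly spread eigenvalues, but it computes the spectral density and reaches this cost by not forming the filtered vectors. We know of no earlier nearly quadratic bound for the eigenvectors of a variable-coefficient grid operator in three dimensions or of a random regular graph.

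In this paper, we show that localized moments make all the slices together as cheap to filter as the most crowded one, and that no long vectors need to be orthogonalized. Let $\norm{A}\le1$ and choose any $\tau\in(0,1]$. Let $n_\tau$ be the number of eigenvalues in a $\tau$-neighborhood of $[a,b]$, and let $m$ be the largest number of them in a slice of width $\tau$; see \cref{sec:prelim} for the precise definitions. We prove in \cref{thm:main} that, with high probability, all the desired eigenpairs are computed to accuracy $\varepsilon$ with
\begin{equation}\label{eq:intro}
\Ot(m/\tau)\ \text{MVs}\qquad\text{and}\qquad \Ot(nm/\tau+n_\tau m^{\omega-1})\ \text{other bit operations}.
\end{equation}
Here $\Ot$ hides powers of logarithms, including $\log(1/\varepsilon)$. Rounding errors are included, clusters and multiplicities are arbitrary, and no spurious eigenvalue is returned. The number of MVs depends on the peak density $m/\tau$ and not on $n_{ev}$.

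For a matrix with $O(n)$ nonzero entries, \eqref{eq:intro} gives a full eigendecomposition in $\Ot(n^2)$ bit operations whenever $m=\Ot(n\tau)$ at $\tau=n^{-0.28}$. Nothing is required at finer scales. We prove that five-point and seven-point elliptic difference operators with piecewise Lipschitz coefficients satisfy this condition. If it holds at $\tau=n^{-1/2}$, fast matrix multiplication is unnecessary, and we also obtain a fast eigenvector transform: after $\Ot(n^2)$ preprocessing, a vector is expanded in the eigenbasis to high accuracy in $\Ot(n^{3/2})$ bit operations. This covers random regular graphs, which have no small separators. The bound \eqref{eq:intro} gives no gain over $n^\omega$ when a constant fraction of the eigenvalues lies in one slice.

Several ingredients are known. Extracting many spectral windows from one recurrence, and forming the projected matrices without storing a basis, are the ideas of filter diagonalization \cite{WN,MT}. The cosine transform between Chebyshev degree and energy is described in \cite{CG}, and a common random block is used for all the windows in \cite{Lin}. Chebyshev filter banks and their adjoints are standard for graph signals \cite{HVG}, and have been combined with subsampling in each band \cite{LJS}; approximate fast graph Fourier transforms of another kind appear in \cite{LGT}. Sending several signals through disjoint bands at once is the principle of the transmultiplexer \cite{BD}. Fast sketches reduce the cost of the Rayleigh--Ritz projection in \cite{NT}, and structured starting blocks play a similar role over finite fields in \cite{EGGSV}. The new step is to use multiplexing to apply a different filter to a different vector for every slice at one shared cost. Together with structured starting blocks, this removes every dense product with a tall matrix, including the product that forms the Ritz vectors.

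\Cref{sec:prelim} fixes the setting and collects the results that we quote. \Cref{sec:series} constructs the localized series and proves the multiplexing theorem, and \cref{sec:RR} analyzes the projection on one slice. The algorithm and the main theorem are in \cref{sec:alg}. \Cref{sec:appl} treats sparse matrices, and \cref{sec:concl} concludes.

We write $\norm{\cdot}$ for the 2-norm, $\Range(X)$ for the range of $X$, $nnz(A)$ for the number of nonzero entries, and $P_J$ for the spectral projector of $A$ on an interval $J$. The Chebyshev polynomials of the first kind are $T_l$. Eigenvalues are always counted with multiplicity. The constant $\omega\le3$ is any fixed number larger than the exponent of matrix multiplication. Thus every $\omega\in[2.376,3]$ is allowed \cite{CW}, and $\omega=3$ refers to classical multiplication.

\section{The block SS--RR method and preliminaries}\label{sec:prelim}

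The block SS--RR method projects $A$ onto the range of $(S_0,\ldots,S_{M-1})$, where $S_k=F_kV$ for a starting block $V$. In \cite{JL}, $F_k$ is a CJ series in $A$ that approximates a polynomial of degree $k$ on $[a,b]$ and zero elsewhere. We will take $F_k$ to be supported on the $k$th slice, give it its own starting block $V_k$, and project onto each $\Range(S_k)$ separately.

Assume that $\norm{A}\le1$ and $[a,b]\subseteq[-1,1]$. Put $\alpha=\arccos a$ and $\beta=\arccos b$, and call $\arccos\lambda$ the \emph{eigenangle} of an eigenvalue $\lambda$. For $\tau\in(0,1]$, define
\begin{equation}\label{eq:counts}
\begin{aligned}
n_\tau&=\#\{\text{eigenangles in }[\beta-\tau,\alpha+\tau]\},\\
m&=\max\Big\{1,\ \max_{\theta}\#\{\text{eigenangles in }[\theta,\theta+\tau]\cap[\beta-\tau,\alpha+\tau]\}\Big\}.
\end{aligned}
\end{equation}
Since the cosine is 1-Lipschitz, $m$ is at most the largest number of eigenvalues in a closed interval of length $\tau$.

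Let $\varepsilon,\delta\in(0,1/2]$ be the accuracy and the failure probability, and set
\[
\cN=\frac{n}{\tau\varepsilon\delta},\qquad r=\lceil c_*\log_2\cN\rceil,
\]
where $c_*$ is a large absolute constant. The notation $\Ot$ hides powers of $\log\cN$. Vectors are stored in fixed point with $O(r)$ bits per entry. One MV takes such a vector $y$ and returns $Ay$ with an error of at most $2^{-r}$; for a stored matrix it costs $\Ot(nnz(A)+n)$ bit operations. A quantity is \emph{moderate} if its norm is at most $(r\cN)^{C}$, and \emph{negligible} if its norm is at most $(r\cN)^{C}2^{-r}$, where $C$ is an absolute constant independent of $c_*$. We choose $c_*$ last. It makes all the negligible quantities below smaller than any prescribed fixed power of $1/\cN$.

The first result that we quote is the generalized Minami estimate, in the form given in \cite[Corollary 2.4]{CGK}.

\begin{proposition}\label{prop:minami}
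Add independent random variables, uniform on $[-\sigma,\sigma]$, to the diagonal entries of a symmetric matrix of order $\ell$. The probability that the sum has at least $q$ eigenvalues in a given interval $J$ is at most $(\ell|J|/(2\sigma))^q/q!$.
\end{proposition}

The second is dense diagonalization in nearly matrix multiplication time \cite{BGKS,Shah}.

\begin{proposition}\label{prop:dense}
Let $G$ be real symmetric of order $\ell$ with $\norm{G}=O(1)$, and let $\eta,\delta'\in(0,1/2]$. In $\ell^\omega\log^{O(1)}(\ell/(\eta\delta'))$ bit operations one can compute a real $U$ and a real diagonal $\Gamma$ such that, with probability at least $1-\delta'$, some orthogonal $\widehat U$ satisfies
\[
\norm{U-\widehat U}\le\eta,\qquad\norm{G-\widehat U\Gamma\widehat U^T}\le\eta.
\]
\end{proposition}

The cited algorithms work over $\mathbb{C}$, and the form above follows in a standard way. The residual and the orthogonality of the output can be checked by matrix multiplication, so repetition reduces the failure probability. To obtain a real $U$, first add a random diagonal matrix with $\sigma=\eta/4$. By \cref{prop:minami} with $q=2$, all the eigenvalue gaps are then at least a fixed power of $\eta\delta'/\ell$, with probability $1-\delta'/2$. At a correspondingly higher accuracy, each computed column is close to a unimodular multiple of a real eigenvector, and its largest entry reveals the multiple.

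Our starting blocks are subsampled randomized Hadamard transforms. Let $n'$ be the least power of two with $n'\ge n$, let $H$ be the symmetric orthogonal Walsh--Hadamard matrix of order $n'$, and let $\Delta$ be diagonal with independent random signs. Let $\Pi$ consist of $\ell$ columns of $I_{n'}$ drawn independently and uniformly. A \emph{Hadamard block} $V\in\mathbb{R}^{n\times\ell}$ consists of the first $n$ rows of $\sqrt{n'/\ell}\,\Delta H\Pi$. It is stored through $\Delta$ and $\Pi$, and a product with $V$ or $V^T$ takes $O(n\log 2n+\ell)$ arithmetic operations. The next lemma follows \cite{Tropp11}.

\begin{lemma}\label{lem:sketch}
There is an absolute integer constant $C_0$ with the following property. If $U\in\mathbb{R}^{n\times q}$ has orthonormal columns and $\ell\ge C_0qr^2$, then the singular values of $V^TU$ lie in $[1/2,2]$ with probability at least $1-2^{-r}$.
\end{lemma}

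\begin{proof}
Pad $U$ with zero rows. Since $r\ge\log_2n$, Hoeffding's inequality and a union bound show that all the entries of $H\Delta U$ are $O(\sqrt{r/n'})$ with probability at least $1-2^{-r-1}$. Fix such a $\Delta$. Then $U^TVV^TU$ has mean $I$ and is a sum of $\ell$ independent positive semidefinite matrices of norm $O(qr/\ell)$. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp12}, its eigenvalues lie in $[1/2,3/2]$ except with probability $2q\exp(-c\ell/(qr))$, where $c>0$ is absolute. This is at most $2^{-r-1}$ for large $C_0$.
\end{proof}

\section{The localized Chebyshev series expansion}\label{sec:series}

Put
\[
N=\lceil6\pi/\tau\rceil,\qquad h=\pi/N,\qquad d=\lceil4r/h\rceil,
\]
so that $\tau/7\le h\le\tau/6$ and $N<d=O(r/\tau)$. Let $K$ be the density of a sum of $r$ independent variables that are uniform on $[-\frac1{2r},\frac1{2r}]$, and define
\[
\phi(x)=\int_{x-1/2}^{x+1/2}K(t)\,{\rm d}t.
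\]
This function is even, continuous and nonnegative. It vanishes for $|x|\ge1$, and $\sum_{j\in\mathbb{Z}}\phi(x-j)=1$. With $\Theta=\arccos A$, set
\begin{equation}\label{eq:filters}
\Phi_j=\phi(\Theta/h-jI),\qquad F_k=\sum_{|j-k|\le1}\Phi_j,\qquad W_k=\sum_{|j-k|\le2}\Phi_j.
\end{equation}
Note that $\Phi_j=0$ unless $0\le j\le N$, and that all these matrices have their eigenvalues in $[0,1]$. On an eigenvector with eigenangle $\theta$, the filter $F_k$ acts as $1$ if $|\theta/h-k|\le1$ and as $0$ if $|\theta/h-k|\ge2$. For $W_k$ the two thresholds are $2$ and $3$. Therefore
\begin{equation}\label{eq:separate}
W_kF_k=F_k,\qquad W_kF_{k'}=0\quad\text{if }|k-k'|\ge5.
\end{equation}

In place of the Jackson factors we have the damping factors
\[
\rho_l=\sinc\Big(\frac{lh}{2}\Big)\Big(\sinc\frac{lh}{2r}\Big)^r,\qquad\text{where }\sinc x=\frac{\sin x}{x}.
\]

\begin{lemma}\label{lem:series}
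Let $c_0=c_N=1/(2N)$ and $c_j=1/N$ for $0<j<N$. Then, for $0\le j\le N$,
\begin{equation}\label{eq:series}
\Big\Vert\Phi_j-c_j\Big(I+2\sum_{l=1}^d\rho_l\cos(jlh)\,T_l(A)\Big)\Big\Vert\le2^{-r}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\phi$ is a convolution of uniform densities, $\int\phi(x)\cos(lhx)\,{\rm d}x=\rho_l$. As $\phi$ is even and supported in $[-1,1]$, it follows that
\[
\frac2\pi\int_0^\pi\phi(\theta/h-j)\cos(l\theta)\,{\rm d}\theta=2c_j\rho_l\cos(jlh),\qquad l\ge0.
\]
Thus the polynomial in \eqref{eq:series} is a truncated cosine series, and its error is at most
\[
\frac2N\sum_{l>d}|\rho_l|\le\frac2N\int_d^\infty\frac{2}{xh}\Big(\frac{2r}{xh}\Big)^r{\rm d}x=\frac{4}{\pi r}\Big(\frac{2r}{dh}\Big)^r\le2^{-r}.
\]
\end{proof}

Choose integers $0\le k_0\le k_1\le N$ such that
\begin{equation}\label{eq:k0k1}
\beta/h-2\le k_0\le\beta/h,\qquad\alpha/h\le k_1\le\alpha/h+2.
\end{equation}
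The slices are indexed by $\cK=\{k_0,\ldots,k_1\}$, and their number is $M=O(1+(\alpha-\beta)/\tau)$. Let $\cK'$ be the set of $j\in\{0,\ldots,N\}$ with $k_0-2\le j\le k_1+2$.

\begin{lemma}\label{lem:bank}
For moderate inputs, each of the maps
\[
y\mapsto(\Phi_jy)_{j\in\cK'},\qquad(y_j)_{j\in\cK'}\mapsto\sum_{j\in\cK'}\Phi_jy_j
\]
can be evaluated with negligible error using $d$ MVs, $\Ot(n/\tau)$ other bit operations and $\Ot(nM)$ bits of storage.
\end{lemma}

\begin{proof}
Replace $\Phi_j$ by the polynomial in \eqref{eq:series}. Split the degrees $0,\ldots,d$ into $O(d/M)$ groups of at most $|\cK'|$ consecutive integers. By Bluestein's identity \cite{Bluestein},
\[
\cos(jlh)={\rm Re}\big(\eu^{\iu j^2h/2}\,\eu^{-\iu(j-l)^2h/2}\,\eu^{\iu l^2h/2}\big).
\]
Hence the matrix $(\cos(jlh))$, with $j\in\cK'$ and $l$ in one group, is the real part of a diagonally scaled Toeplitz matrix. A product with it or its transpose is one convolution of length $O(M)$. After the data are rounded to $O(r)$ bits, this convolution is done exactly in $\Ot(M)$ bit operations by fast integer multiplication.

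For the first map, generate the vectors $T_l(A)y$ by the three-term recurrence. Whenever a group is complete, scale its vectors, apply the cosine matrix to each of the $n$ coordinates, add the results to the output, and discard the group. An error made at one step of the recurrence is multiplied, $i$ steps later, by the degree $i$ Chebyshev polynomial of the second kind in $A$. This has norm at most $i+1$, so the total error is negligible.

The second map has the form $\sum_{l=0}^dT_l(A)z_l$, where $z_0=\sum_jc_jy_j$ and $z_l=2\rho_l\sum_jc_j\cos(jlh)y_j$ for $l\ge1$. Form the $z_l$ group by group in decreasing order, and run Clenshaw's recurrence
\[
u_{d+2}=u_{d+1}=0,\qquad u_l=z_l+2Au_{l+1}-u_{l+2},\quad l=d,\ldots,1.
\]
The result is $z_0+Au_1-u_2$. The $u_l$ are moderate by the same bound on the polynomials of the second kind. An error at step $l$ is equivalent to a perturbation of $z_l$, and is multiplied by $T_l(A)$, whose norm is at most one.

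In both cases there are $d$ MVs and $O(nd/M)$ convolutions, and $O(M)$ vectors are held at any time.
\end{proof}

The first map applies many filters to one vector. We need the stronger operation of applying each filter to a vector of its own. It has the same order of cost.

\begin{theorem}\label{thm:multiplex}
Given moderate vectors $y_k$, $k\in\cK$, all the vectors $F_ky_k$ can be computed with negligible error using $10d$ MVs, $\Ot(n/\tau)$ other bit operations and $\Ot(nM)$ bits of storage.
\end{theorem}

\begin{proof}
For $i=0,\ldots,4$, the vector
\[
z^{(i)}=\sum_{k\in\cK,\ k\equiv i\ ({\rm mod}\ 5)}F_ky_k
\]
is obtained from one evaluation of the second map in \cref{lem:bank}. By \eqref{eq:separate},
\[
F_ky_k=W_kz^{(i)}\qquad\text{for all }k\in\cK\text{ with }k\equiv i\ ({\rm mod}\ 5).
\]
All these vectors are obtained from one evaluation of the first map. Since $\norm{W_k}\le1$, the error in $z^{(i)}$ is not amplified.
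\end{proof}

We call the computation in \cref{thm:multiplex} a \emph{sweep}.

\section{The projection on one slice and its accuracy}\label{sec:RR}

Consider an interval $J=(t_-,t_+)\subset[-2,2]$ and a moment matrix $S\in\mathbb{R}^{n\times\ell}$ whose range contains $\Range(P_J)$. We want a small matrix $C$ such that the columns of $SC$ are eigenvectors for $J$, and we may use only
\begin{equation}\label{eq:gram}
G_i=S^TA^iS,\qquad i=0,1,2.
\end{equation}
There are two difficulties: $S$ may be rank deficient, and the standard projection may have spurious Ritz values in $J$. \Cref{alg:slice} deals with the first by regularization. For the second it uses the quadratic form of $(A-t_-I)(A-t_+I)$, which also underlies Lehmann's inclusion intervals \cite[Chapter 10]{Parlett}.

\begin{algorithm}
\caption{The projection on one slice}\label{alg:slice}
\begin{algorithmic}[1]
\REQUIRE The ends $t_\pm$, a parameter $\xi>0$, and symmetric approximations to $G_0,G_1,G_2$ with errors at most $\xi^3$. All matrix operations are done to absolute accuracy $\xi^3$, and diagonalizations use \cref{prop:dense} with $\eta=\xi^3$ and $\delta'=2^{-r}$.
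\STATE Set $\widehat G_i=G_i+3^i\xi^2I$ for $i=0,1,2$.
\STATE Diagonalize $\widehat G_0\approx U_0\Gamma U_0^T$, and set $R=U_0\Gamma^{-1/2}$.
\STATE Diagonalize $B=R^T(\widehat G_2-(t_-+t_+)\widehat G_1+t_-t_+\widehat G_0)R$, and collect in $U_1$ the computed eigenvectors with negative eigenvalues.
\STATE Diagonalize $U_1^TR^T\widehat G_1RU_1\approx U_2\widetilde\Lambda U_2^T$.
\RETURN $\widetilde\Lambda$ and $C=RU_1U_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:slice}
Suppose that $t_-$ and $t_+$ are at distance at least $\gamma\in(0,1]$ from the spectrum of $A$, that $\norm{S}\le2$, and that $P_J=SZ$ for some $Z$ with $\norm{Z}\le2$. Let $\xi\le c\gamma^2$, where $c>0$ is a small absolute constant. Then, with probability at least $1-3\cdot2^{-r}$, the matrix $C$ returned by \cref{alg:slice} has exactly $\Rank P_J$ columns, $\norm{C}=O(1/\xi)$, and there is an $X$ with
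\begin{equation}\label{eq:slice}
X^TX=I,\quad XX^T=P_J,\quad\norm{SC-X}=O(\xi/\gamma^2),\quad\norm{AX-X\widetilde\Lambda}=O(\xi/\gamma^2).
\end{equation}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Assume that the three diagonalizations succeed. Below, $O(\cdot)$ also denotes a matrix with that norm. Define
\[
\widehat S=\begin{pmatrix}S\\ \xi I_\ell\end{pmatrix},\qquad
\widehat A=\begin{pmatrix}A&0\\0&3I_\ell\end{pmatrix},\qquad
\widehat P=\begin{pmatrix}P_J&0\\0&0\end{pmatrix}.
\]
Then $\widehat P$ is the spectral projector of $\widehat A$ on $J$, and the exact $\widehat G_i$ equals $\widehat S^T\widehat A^i\widehat S$.

The eigenvalues of $\widehat G_0$ are at least $\xi^2$, and Step 2 has backward error $O(\xi^3)$. Hence $R$ is nonsingular, $\norm{R}=O(1/\xi)$, and $Q=\widehat SR$ satisfies $Q^TQ=I+O(\xi)$. Let $Q_0=Q+O(\xi)$ be the orthonormal polar factor of $Q$.

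For a unit vector $x\in\Range(P_J)$, the vector $\widehat SZx$ differs from $(x^T,0)^T$ by at most $2\xi$. So the orthogonal projection of $\Range(\widehat P)$ onto $\Range(Q_0)=\Range(\widehat S)$ is a subspace of the same dimension as $\Range(\widehat P)$, and the principal angles between the two are $O(\xi)$. The direct rotation \cite{DK} that takes this subspace to $\Range(\widehat P)$ is an orthogonal matrix of the form $I+O(\xi)$. Applying it to $Q_0$, we obtain a matrix $\widehat Q$ with
\begin{equation}\label{eq:Qhat}
\widehat Q^T\widehat Q=I,\qquad\widehat Q=Q+O(\xi),\qquad\Range(\widehat P)\subseteq\Range(\widehat Q).
\end{equation}

The matrix $(\widehat A-t_-I)(\widehat A-t_+I)$ commutes with $\widehat P$. Its eigenvalues are at most $-\gamma^2$ on $\Range(\widehat P)$ and at least $\gamma^2$ on the orthogonal complement. By \eqref{eq:Qhat}, the matrix
\[
\widehat B=\widehat Q^T(\widehat A-t_-I)(\widehat A-t_+I)\widehat Q
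\]
therefore has no eigenvalue in $(-\gamma^2,\gamma^2)$, and its negative spectral projector is $\widehat Q^T\widehat P\widehat Q$. Errors of size $O(\xi^3)$ in the $\widehat G_i$ change $B$ by $O(\xi^3\norm{R}^2)=O(\xi)$. Thus the computed $B$ is $\widehat B+O(\xi)$. By Weyl's inequality, $U_1$ has $\Rank P_J$ columns. By the $\sin\Theta$ theorem \cite{DK},
\[
U_1=\widehat U_1+O(\xi/\gamma^2),\qquad\text{where}\quad\widehat U_1^T\widehat U_1=I,\quad\widehat U_1\widehat U_1^T=\widehat Q^T\widehat P\widehat Q.
\]
It follows that $\widehat Q\widehat U_1=(X_0^T,0)^T$, where the columns of $X_0$ are an orthonormal basis of $\Range(P_J)$.

The matrix in Step 4 is now $X_0^TAX_0+O(\xi/\gamma^2)$. Hence there is an orthogonal $\widehat U_2=U_2+O(\xi^3)$ with $X_0^TAX_0=\widehat U_2\widetilde\Lambda\widehat U_2^T+O(\xi/\gamma^2)$. Put $X=X_0\widehat U_2$. Since $\Range(X)$ is invariant under $A$,
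\[
AX-X\widetilde\Lambda=X(X^TAX-\widetilde\Lambda)=O(\xi/\gamma^2).
\]
Finally, $\widehat SC=\widehat Q\widehat U_1\widehat U_2+O(\xi/\gamma^2)$, and the first $n$ rows of this relation give the bound on $SC-X$.
\end{proof}

\begin{remark}
The number $\gamma$ measures the distance from the cut points to the spectrum, and is not a gap between eigenvalues. Random cut points make $1/\gamma$ polynomial in $\cN$ for every $A$. It then affects only the word length, and has no polynomial effect on the degree $d$.
\end{remark}

\section{The multiplexed SS--RR algorithm}\label{sec:alg}

\subsection{The choice of slices}

Draw $\zeta$ uniformly from $(0,1)$, and define
\begin{equation}\label{eq:cuts}
t_{-1}=2,\qquad t_k=\cos((k+\zeta)h)\quad(0\le k<N),\qquad t_N=-2.
\end{equation}
The $k$th slice is $J_k=(t_k,t_{k-1})$. Its eigenvalues have eigenangles in $[(k-1)h,(k+1)h]$, so that
\begin{equation}\label{eq:FP}
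F_kP_{J_k}=P_{J_k}.
\end{equation}
By \eqref{eq:k0k1}, the interval $J=(t_{k_1},t_{k_0-1})$ contains all the eigenvalues in $[a,b]$, and at most $n_\tau$ eigenvalues in total.

\begin{lemma}\label{lem:cuts}
Let $\gamma=(\delta h/(8\pi n))^2$. With probability at least $1-\delta/4$, every $t_k$ is at distance at least $2\gamma$ from the spectrum of $A$.
\end{lemma}

\begin{proof}
A given eigenangle lies within $\delta h/(8n)$ of $(\mathbb{Z}+\zeta)h$ with probability $\delta/(4n)$. Take a union bound, and use
\[
|\cos\theta-\cos\theta'|\ge2\sin^2\frac{\theta-\theta'}2\ge\frac{2(\theta-\theta')^2}{\pi^2},\qquad\theta,\theta'\in[0,\pi].
\]
\end{proof}

The algorithm uses $O(r)$ bits of $\zeta$ and of the $t_k$. On the event of \cref{lem:cuts}, the rounded cut points remain at distance at least $\gamma$ from the spectrum and define the same projectors. We do not distinguish them from the exact ones.

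\subsection{The estimate for the block sizes}

Let $n_k=\Rank W_k$. The eigenangles counted by $n_k$ lie in $((k-3)h,(k+3)h)$. For $k\in\cK$, this interval has length at most $\tau$ and is contained in $[\beta-\tau,\alpha+\tau]$. Together with \eqref{eq:separate}, this gives
\begin{equation}\label{eq:nk}
\Rank F_k\le\Trace W_k^2\le n_k\le m,\qquad\sum_{k\in\cK}n_k\le6n_\tau.
\end{equation}
As in \cite{JL}, we count eigenvalues by a stochastic trace estimate. Let $\tilde n_k$ be the mean of $\norm{W_kv}^2$ over $24(r+1)$ independent random sign vectors $v$. By \cite[Theorem 1]{RA}, $24\ln(2/\delta')$ such samples estimate the trace of a positive semidefinite matrix with relative error at most $1/2$, except with probability $\delta'$. The same samples serve all the $k$ through \cref{lem:bank}. Set
\begin{equation}\label{eq:ell}
\ell_k=C_0r^2\big(\lceil2\tilde n_k\rceil+1\big).
\end{equation}
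The error in computing $\tilde n_k$ is negligible. Hence, except with probability $M2^{-r}$,
\begin{equation}\label{eq:ellbound}
C_0r^2\Rank F_k\le\ell_k\le3C_0r^2(n_k+1)\qquad\text{for all }k\in\cK.
\end{equation}

\subsection{A complete algorithm and its cost}

\Cref{alg:main} combines these steps. The moment matrices $S_k=F_kV_k$ are never stored. After Step \ref{st:dense}, the eigenvectors are available in the \emph{factored form}
\begin{equation}\label{eq:factored}
\widetilde X=(F_{k_0}V_{k_0}C_{k_0},\ \ldots,\ F_{k_1}V_{k_1}C_{k_1}).
\end{equation}
Neither $m$ nor $n_\tau$ is an input.

\begin{algorithm}
\caption{The multiplexed SS--RR algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The matrix $A$ with $\norm{A}\le1$, the interval $[a,b]$, and $\tau,\varepsilon,\delta$.
\STATE Draw the cut points \eqref{eq:cuts}, compute the block sizes \eqref{eq:ell}, and draw independent Hadamard blocks $V_k\in\mathbb{R}^{n\times\ell_k}$, $k\in\cK$.\label{st:init}
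\STATE For $j=1,\ldots,\max_k\ell_k$, compute the $j$th columns of $G_{k,i}=V_k^TF_kA^iF_kV_k$, $i=0,1,2$, for all $k$ with $\ell_k\ge j$ at once, using four sweeps.\label{st:gram}
\STATE For each $k\in\cK$, symmetrize the $G_{k,i}$ and apply \cref{alg:slice} to $J_k$ with $\xi=c'\varepsilon\gamma^2/M$, where $c'>0$ is a small absolute constant, to obtain $\widetilde\Lambda_k$ and $C_k$.\label{st:dense}
\STATE For $j=1,2,\ldots$, compute $F_k(V_kC_ke_j)$ in one sweep for all $k$ such that $C_k$ has at least $j$ columns.\label{st:vectors}
\RETURN The interval $J$, the diagonal matrix $\widetilde\Lambda$ with blocks $\widetilde\Lambda_k$, and $\widetilde X$.
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\caption{The cost of \cref{alg:main}, where $r=O(\log\cN)$ and $d=O(r/\tau)$.}\label{tab:cost}
\centering
\begin{tabular}{lll}
\toprule
Step & MVs & Other bit operations\\
\midrule
\ref{st:init} & $O(rd)$ & $\Ot(n/\tau)$\\
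\ref{st:gram} & $O(mr^2d)$ & $\Ot(nm/\tau)$\\
\ref{st:dense} & none & $\Ot(M+n_\tau m^{\omega-1})$\\
\ref{st:vectors} & $O(md)$ & $\Ot(nm/\tau)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric with $\norm{A}\le1$. Let $[a,b]\subseteq[-1,1]$, $\tau\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$, and define $m$ and $n_\tau$ by \eqref{eq:counts}. With probability at least $1-\delta$, the following statements hold for \cref{alg:main}, rounding errors included.
\begin{enumerate}
\item[(i)] The interval $J$ contains all the eigenvalues in $[a,b]$, and at most $n_\tau$ eigenvalues. There is a matrix $X$ with
\begin{equation}\label{eq:main}
X^TX=I,\qquad XX^T=P_J,\qquad\norm{AX-X\widetilde\Lambda}\le\varepsilon,\qquad\norm{\widetilde X-X}\le\varepsilon.
\end{equation}
In particular, the sorted diagonal entries of $\widetilde\Lambda$ match the eigenvalues in $J$ one to one, with errors at most $\varepsilon$.
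\item[(ii)] The algorithm takes $O((m/\tau)\log^3\cN)$ MVs and $\Ot(nm/\tau+n_\tau m^{\omega-1})$ other bit operations. Apart from the output of Step \ref{st:vectors}, it stores $\Ot(nM+n_\tau m)$ bits, where $M=O(1+(\alpha-\beta)/\tau)$.
\item[(iii)] After Step \ref{st:dense}, for any unit vectors $y$ and $z$, each of $X^Ty$ and $Xz$ can be computed with error at most $\varepsilon$ using $O(\tau^{-1}\log\cN)$ MVs and $\Ot(n/\tau+n_\tau m)$ other bit operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the event of \cref{lem:cuts} and the bounds \eqref{eq:ellbound}. Let the columns of $U_k$ be an orthonormal basis of $\Range(F_k)$. The blocks $V_k$ are drawn after the $\ell_k$ are fixed. So \cref{lem:sketch} shows that, except with probability $M2^{-r}$, all the $V_k^TU_k$ have their singular values in $[1/2,2]$. Assume this too, and assume that all the dense diagonalizations succeed. The total failure probability is at most $\delta/4+5M2^{-r}\le\delta$.

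Since $S_k=F_kU_k(U_k^TV_k)$, we have $\norm{S_k}\le2$. The matrix $U_k^TV_k$ has full row rank. Thus $Z_k=(U_k^TV_k)^\dagger U_k^TP_{J_k}$ satisfies $\norm{Z_k}\le2$ and, by \eqref{eq:FP},
\[
S_kZ_k=F_kU_kU_k^TP_{J_k}=F_kP_{J_k}=P_{J_k}.
\]
If $F_k=0$, this holds with $Z_k=0$.

In Step \ref{st:gram}, for a fixed $j$, one sweep gives the vectors $u_k=F_kV_ke_j$. A further $2M$ MVs give $Au_k$ and $A^2u_k$. Three more sweeps give $F_kA^iu_k$ for $i=0,1,2$, and then $V_k^T$ is applied. All the vectors and operators here are moderate, so the errors in the $G_{k,i}$ are negligible. Since $1/\xi$ is bounded by a power of $\cN$ that is independent of $c_*$, these errors are at most $\xi^3$ for large $c_*$.

\Cref{thm:slice} therefore applies to every slice, and yields matrices $X_k$ that satisfy \eqref{eq:slice} with $O(\xi/\gamma^2)\le\varepsilon/(2M)$. Put $X=(X_{k_0},\ldots,X_{k_1})$. The projectors $P_{J_k}$ are mutually orthogonal and sum to $P_J$, so $X^TX=I$ and $XX^T=P_J$. Summing the errors over the slices shows that $\norm{AX-X\widetilde\Lambda}\le\varepsilon/2$ and that the matrix \eqref{eq:factored} is within $\varepsilon/2$ of $X$. The $C_k$ are moderate, so Step \ref{st:vectors} adds a negligible error. This proves \eqref{eq:main}. The statement on the eigenvalues follows from Weyl's inequality for $X^TAX$ and $\widetilde\Lambda$.

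For (ii), relations \eqref{eq:nk} and \eqref{eq:ellbound} give
\begin{equation}\label{eq:sums}
\max_k\ell_k=O(mr^2),\qquad\sum_{k\in\cK}\ell_k^{\,p}=\Ot(M+n_\tau m^{p-1})\quad\text{for }p\in\{1,2,\omega\}.
\end{equation}
Step \ref{st:init} uses \cref{lem:bank} $O(r)$ times. Step \ref{st:gram} has $O(mr^2)$ rounds, and Step \ref{st:vectors} has $\max_k\Rank P_{J_k}\le m$ rounds. Each round consists of $O(1)$ sweeps, $O(M)$ further MVs and $O(M)$ products with Hadamard blocks. Since $M\le N+1=O(1/\tau)$, a round takes $O(d)$ MVs and $\Ot(n/\tau)$ other bit operations. Step \ref{st:dense} takes $\Ot(\sum_k\ell_k^\omega)$ bit operations by \cref{prop:dense}. This establishes \cref{tab:cost}. The storage consists of $O(M)$ long vectors, the descriptions of the $V_k$, and $\Ot(\sum_k\ell_k^2)$ bits for the small matrices.

For (iii), use \eqref{eq:factored} and partition $z$ conformally into blocks $z_k$. Then
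\[
\widetilde X^Ty=\big(C_k^TV_k^TF_ky\big)_{k\in\cK},\qquad\widetilde Xz=\sum_{k\in\cK}F_kV_kC_kz_k.
\]
Each expression needs one of the maps in \cref{lem:bank}, $M$ products with Hadamard blocks, and one product with each $C_k$ or $C_k^T$. The cost follows from \eqref{eq:sums}, and the rounding errors are negligible.
\end{proof}

\begin{remark}
In the most crowded slice the mean spacing of the eigenangles is $\tau/m$. By Bernstein's inequality, a polynomial that is bounded by one on $[-1,1]$ and changes by $1/2$ across this spacing has degree at least $m/(2\tau)$. Up to logarithmic factors, \cref{alg:main} thus finds all the eigenpairs with as many MVs as one application of a bounded filter that separates two such neighbors.
\end{remark}

\section{Applications to sparse matrices}\label{sec:appl}

We now take $[a,b]=[-1,1]$. Then $X$ is orthogonal, and \eqref{eq:main} becomes
\begin{equation}\label{eq:full}
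A+E=X\widetilde\Lambda X^T,\qquad\norm{E}\le\varepsilon,\qquad\norm{\widetilde X-X}\le\varepsilon.
\end{equation}
To \emph{diagonalize} $A$ will mean to output $\widetilde\Lambda$ and all $n^2$ entries of $\widetilde X$ so that \eqref{eq:full} holds with probability at least $1-\delta$.

\subsection{Matrices of bounded spectral density}

We say that a family of symmetric matrices with $\norm{A}\le1$ has \emph{bounded density at scale} $\tau=\tau(n)$ if every interval of length $\tau$ contains at most $n\tau\log^{O(1)}n$ eigenvalues. This property passes from any scale to all larger ones.

\begin{corollary}\label{cor:sparse}
Let $\norm{A}\le1$ and $nnz(A)=O(n)$.
\begin{enumerate}
\item[(i)] If $A$ has bounded density at scale $n^{-(\omega-2)/(\omega-1)}$, then it is diagonalized in $\Ot(n^2)$ bit operations. The scale $n^{-0.28}$ suffices, and the scale $n^{-1/2}$ suffices with classical matrix multiplication.
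\item[(ii)] If $A$ has bounded density at scale $n^{-1/2}$, then $\widetilde\Lambda$ and the factored form are computed in $\Ot(n^2)$ bit operations with $\Ot(n^{3/2})$ bits of storage. After that, a product of $X$ or $X^T$ with a unit vector, to accuracy $\varepsilon$, takes $\Ot(n^{3/2})$ bit operations.
\item[(iii)] If $c>0$ and no interval of length $n^{2-\omega}$ contains more than $n^{1-c}$ eigenvalues, then $A$ is diagonalized in $\Ot(n^{\omega-c})$ bit operations.
\end{enumerate}
\end{corollary}

\begin{proof}
By \cref{thm:main}, the total cost is $\Ot(nm/\tau+nm^{\omega-1})$. In (i), take $\tau$ to be the stated scale, so that $m/\tau=\Ot(n)$ and $m=\Ot(n^{1/(\omega-1)})$. The scales $n^{-0.28}$ and $n^{-1/2}$ correspond to $\omega=43/18>2.376$ and $\omega=3$. In (ii), take $\tau=n^{-1/2}$, so that $m$ and $M$ are $\Ot(n^{1/2})$. In (iii), take $\tau=n^{2-\omega}$.
\end{proof}

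\begin{remark}
By \eqref{eq:full}, $Xf(\widetilde\Lambda)X^T=f(A+E)$ for every function $f$, with the same $E$. Under the hypothesis of (ii), one factorization therefore gives $(A-zI)^{-1}y$ for every shift $z$ at distance at least $n^{-O(1)}$ from the spectrum, and $\eu^{\iu tA}y$ for every $|t|\le n^{O(1)}$. Each takes $\Ot(n^{3/2})$ bit operations for an inverse polynomial accuracy.
\end{remark}

\subsection{Finite difference operators}

Let $D\in\{2,3\}$, and let $\mathbb{T}=(\mathbb{Z}/s\mathbb{Z})^D$ be a periodic grid with $s\ge3$. Define the shifts $(E_iy)(u)=y(u+e_i)$. We identify a function on $\mathbb{T}$ with the diagonal matrix that multiplies by it. A \emph{grid operator} is a matrix
\begin{equation}\label{eq:grid}
A_{\mathbb{T}}=f_0+\sum_{i=1}^D(f_iE_i+E_i^{-1}f_i),
\end{equation}
where $f_0,\ldots,f_D$ are real functions bounded by a constant $\bar c$, their values at neighboring points differ by at most $\bar c/s$, and $|f_i|\ge1/\bar c$ for $i\ge1$. Constants in this subsection may depend on $\bar c$.

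We bound the density of its eigenvalues by showing that an approximate eigenvector is determined by a small number of linear measurements. The first step is a discrete version of H\"ormander's commutator inequality for compactly supported functions \cite{Hormander}. We use complex vectors. Let $\Sigma_i=(E_i-E_i^{-1})/(2\iu)$, the Hermitian matrix that multiplies the Fourier mode of frequency $\vartheta$ by $\sin\vartheta_i$.

\begin{lemma}\label{lem:commutator}
Let $L=A_{\mathbb{T}}-\lambda I$ with $\lambda$ real, and let $p$ be an integer with $1\le p\le s$. There is a set of at most $2D\lceil s/p\rceil$ coordinate hyperplanes of $\mathbb{T}$ such that every $y$ vanishing on them satisfies
\begin{equation}\label{eq:commutator}
\sum_{i=1}^D\norm{\Sigma_iy}^2\le C_1\Big(\frac ps\norm{y}^2+p^2\norm{Ly}^2+\norm{Ly}\,\norm{y}\Big),
\end{equation}
where $C_1$ depends only on $\bar c$.
\end{lemma}

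\begin{proof}
Fix $i$, represent $u_i$ in $\{0,\ldots,s-1\}$, and let $w(u)$ be the remainder of $u_i$ modulo $p$. Take the hyperplanes on which $w(u)=0$ or $w(u+e_i)=0$. Put $v=f_iE_i-E_i^{-1}f_i$, which is skew-symmetric. We have $w(u+e_i)-w(u)=1$ except across edges at both ends of which $y$ vanishes. Hence, with $[\cdot,\cdot]$ denoting the commutator,
\[
[L,w]y=vy,\qquad[v,w]y=(f_iE_i+E_i^{-1}f_i)y.
\]
It follows that
\begin{align*}
\norm{vy}^2&=\langle vy,Lwy-wLy\rangle=\langle Lvy,wy\rangle-\langle wvy,Ly\rangle\\
&=\langle[L,v]y,wy\rangle-\langle Ly,wvy+[v,w]y\rangle-\langle wvy,Ly\rangle.
\end{align*}
Any two of the matrices $f_j$ and $E_j^{\pm1}$ commute up to $O(1/s)$. So $\norm{[L,v]}=O(1/s)$ and $v=2\iu f_i\Sigma_i+O(1/s)$. Since $\norm{w}\le p$, we obtain
\[
\norm{vy}^2\le O(p/s)\norm{y}^2+2p\norm{Ly}\,\norm{vy}+2\bar c\norm{Ly}\,\norm{y}.
\]
Bound the middle term by $\frac12\norm{vy}^2+2p^2\norm{Ly}^2$. The lower bound on $|f_i|$ gives $\norm{\Sigma_iy}=O(\norm{vy}+\norm{y}/s)$, and summing over $i$ proves \eqref{eq:commutator}.
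\end{proof}

\begin{theorem}\label{thm:grid}
For $D\in\{2,3\}$, a grid operator has $O(s^{2D/3}\log^2s)$ eigenvalues in every interval of length $s^{-D/3}$.
\end{theorem}

\begin{proof}
Let $\tau=s^{-D/3}$, let $\lambda$ be the midpoint of the interval, and put $L=A_{\mathbb{T}}-\lambda I$. Every $x$ in the associated invariant subspace satisfies $\norm{Lx}\le\tau\norm{x}$. It suffices to give $O(s^D\tau\log^2s)$ homogeneous linear conditions that no unit vector of this subspace satisfies.

Fix a smooth function $g\colon\mathbb{R}\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put $Q_\kappa=\prod_{i=1}^Dg(\Sigma_i/\kappa)$. Then $Q_\kappa=I$ for $\kappa\ge1$. Writing $g$ as a Fourier integral and using
\[
\norm{[L,\eu^{\iu t\Sigma_i}]}\le|t|\,\norm{[L,\Sigma_i]}=O(|t|/s),
\]
we get $\norm{[L,Q_\kappa]}=O(1/(s\kappa))$.

Let $\mu=c/\log s$ with a small constant $c>0$, and let $\kappa_0=\mu^{-1/2}s^{-1/3}$. Let $\kappa$ run through the numbers $\kappa_0,2\kappa_0,4\kappa_0,\ldots$ that are less than one; there are $O(\log s)$ of them. For a unit vector $x$ in the subspace, we have
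\begin{equation}\label{eq:dyadic}
x=Q_{\kappa_0}x+\sum_\kappa y_\kappa,\qquad y_\kappa=(Q_{2\kappa}-Q_\kappa)x.
\end{equation}
The frequencies present in $y_\kappa$ satisfy $\kappa\le\max_i|\sin\vartheta_i|\le4\kappa$. Moreover,
\begin{equation}\label{eq:ekappa}
\norm{Ly_\kappa}\le C_2\epsilon_\kappa,\qquad\text{where}\quad\epsilon_\kappa=\tau+\frac1{s\kappa}\le2s^{-2/3}\le2\mu\kappa^2.
\end{equation}
Set $p_\kappa=\lceil\mu\kappa/\epsilon_\kappa\rceil$. By \eqref{eq:ekappa}, $\mu\kappa/\epsilon_\kappa\ge1/2$, and hence
\begin{equation}\label{eq:pkappa}
p_\kappa\le3\mu\kappa/\epsilon_\kappa\le3\mu\kappa^2s\le s.
\end{equation}

We require that $Q_{\kappa_0}x=0$, and that each $y_\kappa$ vanish on the hyperplanes of \cref{lem:commutator} with $p=p_\kappa$. The first requirement consists of $O((\kappa_0s)^D)=O(s^D\tau\mu^{-D/2})$ conditions. Each component of a frequency of $y_\kappa$ takes $O(\kappa s)$ values, so the restriction of $y_\kappa$ to a hyperplane lies in a fixed space of dimension $O((\kappa s)^{D-1})$. The requirement on $y_\kappa$ thus consists of
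\[
O\Big(\frac{s}{p_\kappa}(\kappa s)^{D-1}\Big)=O\big(s^D\kappa^{D-2}\epsilon_\kappa/\mu\big)
\]
conditions. For $D=2$ we have $\epsilon_\kappa\le2s^{-2/3}=2\tau$, and for $D=3$ we have $\kappa\epsilon_\kappa\le\tau+1/s=2\tau$. The total number of conditions is therefore $O(s^D\tau\log^2s)$.

Suppose that $x$ satisfies them all. The left-hand side of \eqref{eq:commutator} for $y_\kappa$ is at least $\kappa^2\norm{y_\kappa}^2$. Inserting \eqref{eq:ekappa} and \eqref{eq:pkappa} and dividing by $\kappa^2$, we find
\[
\norm{y_\kappa}^2\le C_1\big(3\mu\norm{y_\kappa}^2+9C_2^2\mu^2+2C_2\mu\norm{y_\kappa}\big).
\]
If $3C_1\mu\le1/2$, this gives $\norm{y_\kappa}\le C_3\mu$ with $C_3$ independent of $c$. Then \eqref{eq:dyadic} yields $1=\norm{x}=O(\mu\log s)=O(c)$, which is false for small $c$.
\end{proof}

Boundaries and interfaces do not change this bound.

\begin{corollary}\label{cor:grid}
Let $D\in\{2,3\}$, and let $A'$ be the direct sum of a bounded number of grid operators with the same $s$. Let $A$ be symmetric and indexed by $n=\Omega(s^D)$ of the indices of $A'$, with $\norm{A}\le1$ and $nnz(A)=O(n)$. Suppose that all but $O(n^{2/3})$ columns of $A$, extended by zeros, equal the corresponding columns of $A'$. Then $A$ has bounded density at scale $n^{-1/3}$, and it is diagonalized in $\Ot(n^2)$ bit operations. With classical matrix multiplication the cost is $\Ot(n^{7/3})$.
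\end{corollary}

\begin{proof}
Suppose that $A$ has $q$ eigenvalues in $[\lambda-t,\lambda+t]$. The vectors of their invariant subspace that vanish at the exceptional indices form a space of dimension at least $q-O(n^{2/3})$. After extension by zeros, they satisfy $\norm{(A'-\lambda I)x}=\norm{(A-\lambda I)x}\le t\norm{x}$. By the Courant--Fischer theorem for $(A'-\lambda I)^2$, the matrix $A'$ has at least $q-O(n^{2/3})$ eigenvalues in the same interval. For $2t=n^{-1/3}$, \cref{thm:grid} gives $q=O(n^{2/3}\log^2n)$. Now apply \cref{thm:main} with $\tau=n^{-1/3}$, and with $\omega=5/2$ or $\omega=3$.
\end{proof}

\begin{remark}
\Cref{cor:grid} covers the standard five-point and seven-point discretizations of $-\nabla\cdot(\sigma\nabla u)+qu$ on a uniform mesh, scaled by a constant multiple of the squared mesh width. Here the bounded domain consists of finitely many Lipschitz subdomains, $\sigma$ is Lipschitz and bounded away from zero on each of them, and $q$ is bounded. Indeed, place each subdomain in its own periodic box and extend $\sigma$ to a positive periodic Lipschitz function. Only the $O(s^{D-1})$ columns next to a boundary or an interface are exceptional. Any symmetric treatment of them that keeps the matrix sparse and its scaled norm bounded is allowed.
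\end{remark}

\subsection{Random graphs and perturbed matrices}

Our last examples require no geometry.

\begin{corollary}\label{cor:random}
\begin{enumerate}
\item[(i)] Let $A$ be the adjacency matrix of a uniformly random regular graph of fixed degree at least three, divided by the degree. With probability $1-o(1)$ over the graph, parts (i) and (ii) of \cref{cor:sparse} apply to $A$ with classical matrix multiplication.
\item[(ii)] Let $A_0$ be any symmetric matrix with $\norm{A_0}\le1/2$, and let $\sigma\in(0,1/2]$. Obtain $A$ by adding independent variables, uniform on $[-\sigma,\sigma]$, to the diagonal of $A_0$. With probability at least $1-\delta$ over these variables, $A$ is diagonalized in $\Ot(n(nnz(A_0)+n)/\sigma)$ bit operations, where $\Ot$ also hides powers of $\log(1/\sigma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), Huang, McKenzie and Yau \cite{HMY} prove that, with probability $1-o(1)$, every eigenvalue but the largest lies within $n^{-2/3+o(1)}$ of the corresponding quantile of the Kesten--McKay law. This law has a bounded density, so every interval of length $n^{-1/2}$ contains $O(n^{1/2})$ eigenvalues.

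For (ii), take $\tau=\sigma/n$. There are $O(n/\sigma)$ intervals of length $2\tau$ such that every subinterval of $[-1,1]$ of length at most $\tau$ lies in one of them. By \cref{prop:minami}, each contains $q$ or more eigenvalues with probability at most $1/q!$. Hence $m=O(\log(n/(\sigma\delta)))$ with probability at least $1-\delta$, and \cref{thm:main} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that localized Chebyshev moments can be shared by all the slices of a spectrum, both when the projected matrices are formed and when the Ritz vectors are assembled. The number of MVs is then governed by the peak density of the eigenvalues, and dense linear algebra is confined to matrices whose order is, up to logarithmic factors, the number of eigenvalues near one slice. For sparse matrices of bounded density at scale $n^{-0.28}$, which include the elliptic difference operators of \cref{cor:grid}, this gives a full eigendecomposition to high accuracy in time nearly proportional to its size. Bounded density at scale $n^{-1/2}$ gives, in addition, an eigenvector transform of cost $\Ot(n^{3/2})$.

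The results are asymptotic. We have not optimized the logarithmic factors, and we report no numerical experiments. We also do not obtain a nearly quadratic bound at high accuracy for every sparse symmetric matrix. By \cref{cor:sparse}(iii), the exponent $\omega$ is improved unless $n^{1-o(1)}$ eigenvalues lie in a single interval of length $n^{2-\omega}$, and such matrices appear to need a different idea.

\end{document}
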